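# Near-Optimal Recovery of Random or Weakly Overlapping Sparse Factors by TI-Regularized Factorization Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) weight the pairwise interactions of $d$ features by the off-diagonal entries of $PP^\top$. The TI regularizer, the sum of the squared $\ell_1$ norms of the columns of $P$, was introduced as a convenient upper bound on the $\ell_1$ norm of these weights. We show that, together with weight decay, it can be statistically much stronger than the norm it replaces.

We assume independent standardized sub-Gaussian features and no linear term. The true factor matrix has $r$ columns, each with about $s$ nonzero entries of which none dominates, and the two regularization strengths have ratio $s$. The columns either overlap weakly, with $s$ larger than a constant, or have i.i.d. symmetric sparse entries. In the random case we allow $\mathrm{polylog}\,d\le s\le d/\mathrm{polylog}\,d$ and $rs\le d^2/\mathrm{polylog}\,d$, so there may be far more factors than features.

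For every rank hyperparameter $k\ge r$, $O(rs\log d)$ noiseless examples then suffice, with high probability, for every minimum-penalty interpolant to recover all factors and interactions exactly. Under independent noise bounded by $\sigma$, the tuned penalized estimator has squared error $O(\sigma^2rs\log d/N)$ from $N\gtrsim rs\log d$ examples. In contrast, on a block-diagonal model with $r\gtrsim\log^2d$ and $k\ge d$, the exact $\ell_1$ penalty needs order $\min\{d,rs^2\}$ examples for any weight decay. The results concern global minimizers, and we do not claim an efficient algorithm.

## 1 Introduction

Factorization machines (FMs) [12] are predictive models in which the weight of the product $x_ix_j$ is the $(i,j)$ entry of $PP^\top$, where $P\in\mathbb R^{d\times k}$. Atarashi, Oyama and Kurihara [1] studied how to make an FM select individual interactions. Their target was $\Omega_*$, the $\ell_1$ norm of the interaction weights. Since $\Omega_*$ is hard to optimize, they replaced it by an upper bound, the triangle inequality (TI) regularizer, and left its theoretical study for future work.

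In one of their experiments, TI selected all 360 true interactions, and no others, from 200 examples in about 80% of the runs. Sparsity of the interaction matrix is an unlikely explanation, because there are more interactions than examples. The true factor matrix, however, has only 80 nonzero entries. This raises the question of whether the sample complexity of TI is governed by the sparsity of $P$.

For related penalties, behavior of this kind is known for a single sparse factor [9, 13]. Richard, Obozinski and Vert [13] conjectured from simulations that, for their penalty, the cost grows only linearly with the number of factors. Sums of the $\ell_1$ and trace norms fail already for one factor [11].

In this paper, we prove linear growth for the TI regularizer with weight decay, under independent sub-Gaussian features. The result covers weakly overlapping factors. It also covers random sparse factors until $\mathrm{nnz}(P)$ is within a polylogarithmic factor of the number of all possible interactions. In this range $r$ may greatly exceed $d$, and a typical pair of features may share many factors. The bound does not depend on the rank hyperparameter. We also show that $\Omega_*$ does not have this property. Table 1 gives the comparison.

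**Table 1.** Noiseless examples for exact recovery of $r$ disjoint all-ones blocks of size $s$, when $k\ge d$, $r\gtrsim\log^2 d$, and $s$ is larger than a constant.

| Regularizer | Examples | Result |
|---|---|---|
| Weight decay alone | at least $c\min\{d,rs^2\}$ | Theorem 2 |
| $\Omega_*$ with any weight decay | at least $c\min\{d,rs^2\}$ | Theorem 2 |
| TI alone | at least $c\min\{d,rs^2\}$ | Theorem 2 |
| TI with weight decay, ratio $s$ | at most $Crs\log d$ | Theorem 1 |

Section 2 describes the model and Section 3 states the results. Section 4 reduces recovery to the existence of a dual certificate. Sections 5 and 6 discuss earlier work and open questions. The construction of the certificate, which is the main step, is in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$. The $a$-th column of a matrix $Q$ is $q_a$, and its entries are $q_{ja}$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the Frobenius and operator norms. The subscript in $v_S$ sets all entries outside $S$ to zero. The map $\mathrm{off}$ sets the diagonal to zero, and $\mathbb S$ is the space of symmetric $d\times d$ matrices with zero diagonal. We fix $K\ge2$. The constants $c,C>0$ depend only on $K$ and may change between occurrences.

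## 2 Factorization Machines and the Statistical Setting

### 2.1 TI-Sparse Factorization Machines

As in the synthetic experiments of [1], we omit the linear term and use the squared loss. The model is
$$f(x;P)=\tfrac12x^\top W(P)x,\qquad W(P)=\mathrm{off}(PP^\top).$$
The exact $\ell_1$ penalty is $\Omega_*(P)=\frac12\|W(P)\|_1$. A TI-sparse FM uses the penalty $\lambda_p\|P\|_F^2+\tilde\lambda_p\sum_j\|p_j\|_1^2$ instead. We take $\lambda_p=\lambda$ and $\tilde\lambda_p=\lambda/s$ for an integer $s\in[d]$, and write
$$\theta(v)=\|v\|_2^2+\frac{\|v\|_1^2}{s},\qquad \Omega(P)=\sum_{j=1}^k\theta(p_j),$$
$$L(P)=\frac1N\sum_{n=1}^N\bigl(y_n-f(x_n;P)\bigr)^2+\lambda\Omega(P).$$

### 2.2 Assumptions

The feature vectors $x_1,\dots,x_N$ are i.i.d. Their coordinates are independent, with mean zero, variance one and sub-Gaussian norm at most $K$. The targets are $y_n=f(x_n;P^\star)+\varepsilon_n$, where
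$$P^\star=(\sqrt{\gamma_1}\,q_1,\dots,\sqrt{\gamma_r}\,q_r)$$
and the weights $\gamma_a>0$ are arbitrary. Let $W^\star=W(P^\star)$. Let $S_a$ be the support of $q_a$, and let $\mathcal S\subset[d]\times[r]$ be the support of $Q$. We consider two conditions, whose constants $c_0$ and $C_0$ are fixed in Theorem 1.

**Condition 1 (weak overlap).** Every column satisfies $\|q_a\|_2=1$, $\|q_a\|_\infty\le K/\sqrt s$ and $|S_a|\le Ks$. Every feature lies in at most $K$ supports. Two different columns share at most $c_0s$ features, and $s\ge1/c_0$.

**Condition 2 (random factors).** The entries of $Q$ are i.i.d., symmetric and independent of the features and the noise. They satisfy
$$|q_{ja}|\le K/\sqrt s,\qquad \mathbb E q_{ja}^2=1/d,\qquad p:=\Pr(q_{ja}\ne0)\le Ks/d.$$
Moreover,
$$\max\Bigl\{\frac1s,\ \frac sd,\ \frac{rs}{d^2}\Bigr\}\le\rho:=(\log d)^{-C_0}.$$

For example, each entry may be $\pm1/\sqrt s$ with total probability $s/d$ and zero otherwise. Under both conditions $\mathrm{nnz}(P^\star)$ is of order $rs$, with high probability in the random case. Both require $s$ to match the support sizes only up to a constant factor.

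## 3 Sample Complexity of Feature Interaction Selection

### 3.1 TI Regularizer with Weight Decay

**Theorem 1.** *There are an absolute constant $C_0$ and constants $c_0,d_0,C$ depending only on $K$ with the following property. Assume the setting of Section 2.2, with Condition 1 or Condition 2. Let $d\ge d_0$ and*
$$N\ge Crs\log d.$$
*Then each of the following holds with probability at least $1-1/d$, simultaneously for all $k\ge r$.*

*(i) If $\varepsilon=0$, every $P\in\mathbb R^{d\times k}$ that minimizes $\Omega$ subject to $f(x_n;P)=y_n$ for all $n$ satisfies $W(P)=W^\star$. Each column of $P$ is a multiple of some $q_a$, and the squared multipliers of $q_a$ sum to $\gamma_a$.*

*(ii) Suppose that $\varepsilon$ is independent of the features and that, for some $\sigma>0$,*
$$\|\varepsilon\|_2\le\sigma\sqrt N,\qquad\|\varepsilon\|_\infty\le\sigma\sqrt{N/(s\log d)}.\tag{1}$$
*If $\lambda\ge C\sigma\sqrt{s\log d/N}$, then every $P\in\mathbb R^{d\times k}$ with $L(P)\le L(P^\star)$, and hence every global minimizer, satisfies*
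$$\|W(P)-W^\star\|_F\le C\lambda\sqrt r.$$

Part (i) identifies the interactions, the groups of features that generate them, and the number of groups. Condition (1) holds whenever $|\varepsilon_n|\le\sigma$. With the smallest allowed $\lambda$, part (ii) gives squared error $O(\sigma^2rs\log d/N)$. Under noise we do not prove that the minimizer has exactly the right zeros. Thresholding recovers them if every true interaction exceeds twice the error bound.

The sample size is optimal up to the factor $\log d$ in the following sense. The surjectivity statement in Theorem 4 below says that the derivative of $P\mapsto W(P)$, restricted to the support $\mathcal S$, is injective at $P^\star$. The nearby models with this support therefore form a manifold of dimension $\mathrm{nnz}(P^\star)$. Fewer linear measurements than this cannot be injective on it.

### 3.2 Can $\Omega_*$ Achieve the Same Rate?

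The next theorem shows that it cannot when $k\ge d$, and that neither term of $\Omega$ suffices alone.

**Theorem 2.** *Let the features be as in Section 2.2 and let $\varepsilon=0$. Let the columns of $P^\star$ be the indicator vectors of $r$ disjoint sets of size $s\ge2$. Suppose that*
$$r\ge C\log^2d,\qquad k\ge d,\qquad N\le c\min\{d,rs^2\}.$$
*With probability at least $0.9$, no minimum-penalty interpolant satisfies $W(P)=W^\star$ for any of the following penalties:*

- *$\lambda_p\|P\|_F^2+\tilde\lambda_p\Omega_*(P)$, with $\lambda_p,\tilde\lambda_p\ge0$ not both zero;*
- *$\sum_j\|p_j\|_1^2$.*

The proof is in Appendix A.5. This model satisfies Condition 1 once $s\ge1/c_0$. For $d\ge rs^2$, replacing $\Omega_*$ by its upper bound thus reduces the sample complexity by a factor of order at least $s/\log d$.

## 4 Recovery from a Dual Certificate

### 4.1 Certificates with a Margin

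We measure how far a vector is from the true factors by
$$\omega(v)=\min_{a\in[r],\,t\in\mathbb R}\Bigl\{\theta(v-tq_a)+\frac{|t|\,\|v_{S_a^c}\|_1}{\sqrt s}\Bigr\}.$$
Thus $\omega\le\theta$, and $\omega(v)=0$ exactly when $v$ is a multiple of some $q_a$.

**Definition 3.** A matrix $Z\in\mathbb S$ is a *$(c_1,C_1)$-certificate* if $\|Z\|_F\le C_1\sqrt r$, if $q_a^\top Zq_a=\theta(q_a)$ for all $a$, and if
$$\theta(v)-v^\top Zv\ge c_1\,\omega(v)\qquad\text{for all }v\in\mathbb R^d.$$

**Theorem 4.** *For suitable $C_0,c_0,d_0$ and all $d\ge d_0$, the following holds under Condition 1, and with probability at least $1-d^{-2}$ under Condition 2. All supports satisfy $|S_a|\le2Ks$. The map $Z\mapsto(ZQ)_{\mathcal S}$ from $\mathbb S$ to $\mathbb R^{\mathcal S}$ is surjective. A $(c_1,C_1)$-certificate exists, with $c_1,C_1>0$ depending only on $K$.*

Appendix A proves this theorem. A natural candidate for $Z$ is the off-diagonal part of $\sum_a\bigl(q_aq_a^\top+\mathrm{sign}(q_a)\mathrm{sign}(q_a)^\top/s\bigr)$. It must be corrected to satisfy $|\mathcal S|$ tangency equations exactly, and for random factors the errors depend on all of $Q$. We split the features into $O(\log d)$ blocks, so that each part of the error depends on only two blocks. We then use the remaining blocks, whose randomness is still fresh, to halve that error repeatedly.

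### 4.2 Proof of Theorem 1

Fix $Q$ satisfying the conclusions of Theorem 4, and let $Z$ be a certificate. Define
$$\mathcal N=\{G\in\mathbb S:(GQ)_{\mathcal S}=0\},\qquad \|G\|_\diamond=\max\Bigl\{\sup_{\theta(u),\theta(v)\le1}|u^\top Gv|,\ \sqrt s\,\|GQ\|_\infty\Bigr\}.$$
The codimension of $\mathcal N$ is at most $2Krs$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$.

For a matrix $P$ of any width, put $H=W(P)-W^\star$ and $D=\sum_j\omega(p_j)$. Since $\Omega(P^\star)=\langle Z,W^\star\rangle$,
$$\Omega(P)-\Omega(P^\star)=\sum_j\bigl(\theta(p_j)-p_j^\top Zp_j\bigr)+\langle Z,H\rangle\ge c_1D-C_1\sqrt r\,\|H\|_F.\tag{2}$$
If $G\in\mathcal N$ and $v=tq_a+w$, then $v^\top Gv=2t\,v_{S_a^c}^\top Gq_a+w^\top Gw$. Hence $|v^\top Gv|\le2\|G\|_\diamond\,\omega(v)$. Also $\langle G,W^\star\rangle=0$, so
$$|\langle G,H\rangle|\le2\|G\|_\diamond D\qquad(G\in\mathcal N).\tag{3}$$

We will use a standard decomposition. Sort the coordinates of $v$ by decreasing magnitude and cut them into $m$-sparse pieces $v^1,v^2,\dots$. Then
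$$\sum_{l\ge2}\|v^l\|_\infty\le\frac{\|v\|_1}m,\qquad\sum_{l\ge1}\|v^l\|_2\le\|v\|_2+\frac{\|v\|_1}{\sqrt m}.\tag{4}$$
Take $m=s$ and a $1/4$-net on each support. It follows that the supremum in $\|G\|_\diamond$ is at most $8$ times a maximum over $e^{Cs\log d}$ fixed pairs of $s$-sparse unit vectors.

Let $\Phi_n=\frac12\mathrm{off}(x_nx_n^\top)$. For $A\in\mathbb S$, the variable $\langle\Phi_n,A\rangle$ has mean zero and variance $\|A\|_F^2/2$. By the Hanson–Wright inequality, its sub-exponential norm is at most $C\|A\|_F$.

**Lemma 5.** *Let $\varepsilon$ be a fixed vector satisfying (1), and let $G=N^{-1/2}\sum_n\varepsilon_n\Phi_n$. For $u\ge1$, with probability at least $1-d^{-2u}$,*
$$\|G-\Pi G\|_F\le Cu\sigma\sqrt{rs\log d},\qquad\|\Pi G\|_\diamond\le Cu\sigma\sqrt{s\log d}.$$

*Proof.* For fixed $A$, Bernstein's inequality gives
$$|\langle G,A\rangle|\le C\sigma\|A\|_F\bigl(\sqrt t+t/\sqrt{s\log d}\bigr)$$
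with probability at least $1-2e^{-t}$. The same holds for $\Pi G$, because $\Pi$ is an orthogonal projection. Use $t=Cu\log d$ for an orthonormal basis of $\mathcal N^\perp$ and for the $dr\le Kd^3$ entries of $(\Pi G)Q$. Use $t=Cus\log d$ for the pairs in the net. A union bound finishes the proof. ∎

*Proof of Theorem 1.* Consider the cone
$$\mathcal C=\bigl\{A\in\mathbb S:\ |\langle G,A\rangle|\le(8C_1/c_1)\sqrt r\,\|A\|_F\|G\|_\diamond\ \text{ for all }G\in\mathcal N\bigr\}.$$
Apply Lemma 5 to independent random signs $\varepsilon_n$, with $\sigma=1$, and integrate the tail. This gives
$$\mathbb E\sup_{A\in\mathcal C,\ \|A\|_F=1}\langle G,A\rangle\le C\sqrt{rs\log d}.$$
The Paley–Zygmund inequality gives $\Pr(|\langle\Phi_n,A\rangle|\ge\|A\|_F/2)\ge c$. By the small-ball inequality (Appendix A.1), with probability at least $1-e^{-cN}$,
$$\frac1N\sum_n\langle\Phi_n,A\rangle^2\ge c\|A\|_F^2\qquad\text{for all }A\in\mathcal C.\tag{5}$$

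(i) Padded with zero columns, $P^\star$ is feasible, so $\Omega(P)\le\Omega(P^\star)$. By (2) and (3), $H\in\mathcal C$. Since $\langle\Phi_n,H\rangle=0$ for all $n$, (5) gives $H=0$. Then (2) gives $D=0$, so every column is a multiple of some $q_a$. The surjectivity in Theorem 4 makes the matrices $\mathrm{off}(q_aq_a^\top)$ linearly independent, which determines the sums of the squared multipliers.

(ii) Let $G$ be as in Lemma 5 for the actual noise, and take $u=1$. The inequality $L(P)\le L(P^\star)$, (3) and the choice of $\lambda$ give
$$\frac1N\sum_n\langle\Phi_n,H\rangle^2+\lambda\bigl(\Omega(P)-\Omega(P^\star)\bigr)\le\frac2{\sqrt N}\langle G,H\rangle\le\lambda C_1\sqrt r\,\|H\|_F+\frac{\lambda c_1}2D.$$
By (2),
$$\frac1N\sum_n\langle\Phi_n,H\rangle^2+\frac{\lambda c_1}2D\le2\lambda C_1\sqrt r\,\|H\|_F.$$
Together with (3), this shows that $H\in\mathcal C$. Now (5) gives $\|H\|_F\le C\lambda\sqrt r$. ∎

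## 5 Related Work

Minimizing $\Omega(P)$ over factorizations of all widths defines a convex function of $W(P)$. Penalties of this kind, including mixtures of squared $\ell_1$ and $\ell_2$ column norms, go back to Bach, Mairal and Ponce [2]. Haeffele and Vidal [7] studied their optimization. Atarashi et al. [1] showed that the cross terms of TI, without weight decay, reproduce $\ell_1$-regularized quadratic regression when $k$ is large.

The closest statistical results treat one factor. Richard et al. [13] bounded the statistical dimension of their $(k,q)$-trace norm at a sparse rank-one matrix. McRae, Romberg and Davenport [9] obtained optimal rates for sparse phase retrieval and sparse PCA with an atomic norm that mixes $\ell_1$ and $\ell_2$. The benefit of such a mixture for one factor is their result. Our contribution concerns many overlapping factors, up to nearly the parameter-counting limit. It establishes for TI the linear growth conjectured in [13], but it does not settle that conjecture for the $(k,q)$-trace norm itself.

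Oymak et al. [11] and Kliesch, Szarek and Jung [8] proved lower bounds for combinations of the $\ell_1$ and trace norms. Theorem 2 is an analogue for FMs, where the diagonal is unobserved.

Our proofs use Mendelson's small-ball method [10, 16]. Certificates that grow away from the true atoms are familiar from super-resolution [4]. Reducing a residual geometrically with fresh randomness is the idea of Gross's golfing scheme [6]. There the randomness comes from new measurements, whereas here it comes from unused rows of the signal.

## 6 Conclusion

We have shown that, under independent sub-Gaussian features, the TI regularizer with suitably scaled weight decay recovers weakly overlapping or random sparse factors from $O(\mathrm{nnz}(P^\star)\log d)$ examples, for every $k\ge r$. For $k\ge d$, the penalty it was designed to approximate can need polynomially more.

Exact zeros under noise and correlated features, both present in the experiments of [1], remain open. So does the sample size at which proximal coordinate descent finds these solutions. Conditional hardness results for sparse PCA [3] suggest that it may be larger.

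## Appendix A: Proofs

**Additional Notation.** Put
$$\bar q_a=\frac{\mathrm{sign}(q_a)}{\sqrt s},\qquad\beta_a=\langle\bar q_a,q_a\rangle=\frac{\|q_a\|_1}{\sqrt s},\qquad\psi_a=q_a+\beta_a\bar q_a.$$
These columns form the matrices $\bar Q$ and $\Psi$. Note that $\langle\psi_a,q_a\rangle=\theta(q_a)$. For $I\subset[r]$, let
$$F_I(v)=\sum_{a\in I}\bigl(\langle q_a,v\rangle^2+\langle\bar q_a,v\rangle^2\bigr).$$

### A.1 Probabilistic Tools

Besides the scalar inequalities of Hoeffding and Bernstein [17], we use the following results.

- **Hanson–Wright [14].** Let $z$ have independent centered coordinates of sub-Gaussian norm at most $K$, and let $A$ have zero diagonal. Then $|z^\top Az|\le C(\sqrt t\|A\|_F+t\|A\|_{\rm op})$ with probability at least $1-2e^{-t}$.
- **Matrix Chernoff [15], applied to truncated summands.** Let $z_i\in\mathbb R^m$ be independent and let $b>0$. Except with probability $e^{-t}$, the inequality $\max_i\|z_i\|_2^2\le b$ implies
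$$\Bigl\|\sum_iz_iz_i^\top\Bigr\|_{\rm op}\le2\Bigl\|\sum_i\mathbb Ez_iz_i^\top\Bigr\|_{\rm op}+b(t+\log m).$$
- **Decoupling [5].** Let the $\xi_a$ be independent, let $(\xi_a')$ be an independent copy, and let the $h_{ab}$ take values in a Banach space. For an absolute constant $C$,
$$\Pr\Bigl(\Bigl\|\sum_{a\ne b}h_{ab}(\xi_a,\xi_b)\Bigr\|\ge t\Bigr)\le C\Pr\Bigl(C\Bigl\|\sum_{a\ne b}h_{ab}(\xi_a,\xi_b')\Bigr\|\ge t\Bigr).$$
- **Small ball [16].** Let the $\Phi_n$ be i.i.d., and suppose that $\Pr(|\langle\Phi_n,A\rangle|\ge2\xi)\ge\pi$ for all $A$ in a set $\mathcal A$. Let $w=\mathbb E\sup_{A\in\mathcal A}\langle N^{-1/2}\sum_n\epsilon_n\Phi_n,A\rangle$, with independent random signs $\epsilon_n$. With probability at least $1-e^{-t^2/2}$,
$$\inf_{A\in\mathcal A}\Bigl(\sum_n\langle\Phi_n,A\rangle^2\Bigr)^{1/2}\ge\xi\pi\sqrt N-2w-\xi t.$$

### A.2 A Sufficient Condition for the Margin

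In this subsection we assume $|S_a|\le2Ks$ and $\|q_a\|_\infty\le K/\sqrt s$ for all $a$.

**Lemma 6.** *Let $\eta\le1$, $I\subset[r]$ and $O\subset[d]$. Suppose that $\sum_{a\ne b\in I}|S_a\cap S_b|\le\eta^2s$, where the sum is over ordered pairs, and that $|O|\le\eta^2s$. Then*
$$F_I(v)\le C\|v\|_2^2,\qquad|F_I(v)-F_I(v_{O^c})|\le C\eta\|v\|_2^2.$$

*Proof.* Write $F_I(v)=\|V^\top v\|_2^2$, where $V$ has the columns $q_a,\bar q_a$ for $a\in I$. Since $\sum_{a\in I}|S_a\cap O|\le|O|+\eta^2s$, the rows of $V$ in $O$ have Frobenius norm at most $C\eta$. The same holds for the rows that lie in two or more of the supports. Deleting the latter rows makes the supports disjoint, so $\|V\|_{\rm op}\le C$. Both claims follow. ∎

**Lemma 7.** *There are $\eta,c_1>0$, depending only on $K$, with the following property. Suppose that $|\|q_a\|_2^2-1|\le\eta$ for all $a$, and that $Z\in\mathbb S$ and $M\ge1$ satisfy:*

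*(a) $(ZQ)_{\mathcal S}=\Psi$, and all other entries of $ZQ$ have magnitude at most $\eta/\sqrt s$;*

*(b) $|S_a\cap S_b|\le\eta^2s/(M+1)^2$ for $a\ne b$;*

*(c) for every $v$ there is a set $I$ with $|I|\le M$ and $v^\top Zv\le F_I(v)+\eta\theta(v)$.*

*Then $q_a^\top Zq_a=\theta(q_a)$ for all $a$, and $\theta(v)-v^\top Zv\ge c_1\omega(v)$ for all $v$.*

*Proof.* The first claim follows from (a). In the rest of the proof, $C$ does not depend on $\eta$.

*Step 1: disjoint supports.* Given $v$ and any index $a$, add $a$ to the set $I$ from (c). Obtain $\tilde v$ from $v$ by deleting the features that lie in two or more of the supports $S_b$, $b\in I$. By (b) and Lemma 6,
$$v^\top Zv\le F_I(\tilde v)+C\eta\,\theta(v).\tag{6}$$
The vectors $\tilde v_{S_b}$, $b\in I$, have disjoint supports. With $m_b=\|\tilde v_{S_b}\|_1/\sqrt s$, we have $|\langle q_b,\tilde v\rangle|\le Km_b$ and $|\langle\bar q_b,\tilde v\rangle|\le m_b$. Replacing $\tilde v$ by $v$ changes each of these inner products by at most $C\eta\|v\|_2$. Therefore, for all $v$ and $a$,
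$$v^\top Zv\le\langle q_a,v\rangle^2+\langle\bar q_a,v\rangle^2+2K^2\frac{\|v_{S_a^c}\|_1^2}s+C\eta\,\theta(v).\tag{7}$$

*Step 2: near-equality occurs only near a factor.* Let $\theta(v)=1$ and put $\Gamma=1-v^\top Zv$. In (6), now let $a\in I$ maximize $m_a$, and put $\ell=\|v\|_1/\sqrt s$. The quantities
$$g_1=(1+\eta)\|v\|_2^2-\sum_{b\in I}\langle q_b,\tilde v\rangle^2,\qquad g_2=\ell(\ell-m_a)$$
are nonnegative. Since $\sum_bm_b^2\le m_a\ell$, (6) gives $g_1+g_2\le\Gamma+C\eta$.

Write $v=tq_a+w$ with $w\perp q_a$, and put $z=\|v_{S_a^c}\|_1/\sqrt s$. Then
$$z^2\le(\ell-m_a)^2\le g_2,\qquad\sum_{b\in I\setminus\{a\}}\langle q_b,\tilde v\rangle^2\le K^2g_2.$$
Consequently $\|w\|_2^2\le g_1+K^2g_2+C\eta$, and
$$\theta(w)\le C(\|w\|_2^2+z^2)\le C(\Gamma+C\eta).\tag{8}$$

*Step 3: the margin near a factor.* Let $\delta>0$ be a small constant. If $\Gamma\ge\delta$, then $\Gamma\ge\delta\omega(v)$. Otherwise (8) makes $\theta(w)$ small, so $|t|\ge c$. After changing the sign of $v$, we may assume $t\ge c$.

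Put $g=\langle\bar q_a,w\rangle$. We have $\beta_a\ge1/(2K)$ and $|g|,z\le\sqrt{\theta(w)}$. Thus $\ell\ge t\beta_a+g+z\ge0$, and
$$\theta(v)\ge t^2\|q_a\|_2^2+\|w\|_2^2+(t\beta_a+g+z)^2.$$
Assumption (a) gives $w^\top Zq_a\le\beta_ag+\eta z$. Applying (7) to $w$, we obtain
$$v^\top Zv\le t^2\|q_a\|_2^2+(t\beta_a+g)^2+2t\eta z+2K^2z^2+C\eta\,\theta(w).$$
Subtracting,
$$\Gamma\ge\|w\|_2^2+z^2+2z(t\beta_a+g-t\eta-K^2z)-C\eta\,\theta(w).$$
For small $\delta$ and $\eta$, this is at least $c(\theta(w)+tz)\ge c\,\omega(v)$. Homogeneity extends the bound to all $v$. ∎

### A.3 Certificate for Weakly Overlapping Factors

*Proof of Theorem 4 under Condition 1.* For matrices $U,V$ supported in $\mathcal S$,
$$\bigl\|\mathrm{off}(UV^\top)q_a-\langle v_a,q_a\rangle u_a\bigr\|_\infty\le Cc_0\sqrt s\,\|U\|_\infty\|V\|_\infty.\tag{9}$$
Indeed, each coordinate of the error consists of one diagonal term and at most $Kc_0s$ terms from other columns. Each term is bounded by $K\|U\|_\infty\|V\|_\infty/\sqrt s$.

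Let $Z^0=\mathrm{off}(QQ^\top+\bar Q\bar Q^\top)$. By (9), $\|Z^0Q-\Psi\|_\infty\le Cc_0/\sqrt s$.

For $U\in\mathbb R^{\mathcal S}$, put $\Delta(U)=\mathrm{off}(UQ^\top+QU^\top)$. By (9), the map $U\mapsto(\Delta(U)Q)_{\mathcal S}$ is within $Cc_0$, in the operator norm on $\ell_\infty$, of the columnwise map $u_a\mapsto u_a+\langle u_a,q_a\rangle q_a$. The latter has the inverse $u_a\mapsto u_a-\frac12\langle u_a,q_a\rangle q_a$, whose norm is at most $C$. For small $c_0$ the former map is therefore invertible with bounded inverse. This proves surjectivity.

It also gives $U$ with $\|U\|_\infty\le Cc_0/\sqrt s$ such that $Z=Z^0+\Delta(U)$ satisfies $(ZQ)_{\mathcal S}=\Psi$. The entries of $\Delta(U)$ are at most $Cc_0/s$ in magnitude, so $\|\Delta(U)\|_\diamond\le Cc_0$. Thus (a) of Lemma 7 holds for small $c_0$.

For $\theta(v)=1$, let $I=\{a:\|v_{S_a}\|_1\ge\tau\sqrt s\}$ with $\tau=\eta/(4K^3)$. Since $\sum_a\|v_{S_a}\|_1\le K\sqrt s$, we have $|I|\le M:=K/\tau$ and
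$$v^\top Z^0v\le F_{[r]}(v)\le F_I(v)+2K^3\tau.$$
Hence (b) and (c) also hold for small $c_0$. Finally, $Z$ has at most $K^2rs^2$ nonzero entries, each of magnitude at most $C/s$, so $\|Z\|_F\le C\sqrt r$. ∎

### A.4 Certificate for Random Factors

We write $\tilde O(X)$ for a quantity bounded in magnitude by $CX(\log d)^{C'}$, where $C'$ is absolute and does not depend on $C_0$. The abbreviation "w.h.p." means with probability $1-O(d^{-20})$. We use $O(d^4)$ such events. We choose $C_0$ large and then $d_0$ large.

Partition $[d]$ into $J=2+2\lceil10\log_2d\rceil$ blocks whose sizes differ by at most one. For a union $A$ of blocks, $Q_A$ keeps the rows in $A$ and sets the others to zero. Its columns are $q_{a,A}$. Put $\kappa=1+r/d$, so that $s\kappa/d\le2\rho$.

By Bernstein's inequality, the following hold w.h.p.

- Every column has at most $2Ks$ nonzero entries, and every row has $\tilde O(s\kappa)$.
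- Any two columns, and any two rows, have $\tilde O(\rho s)$ common nonzero positions.
- For every column $a$ and block $B$, with $\bar\beta=\mathbb E\beta_a\le K^2$,
$$\|q_{a,B}\|_2^2=\frac1J+\tilde O(\sqrt\rho),\qquad\langle\bar q_{a,B},q_{a,B}\rangle=\frac{\bar\beta}J+\tilde O(\sqrt\rho).\tag{10}$$

Matrix Chernoff, applied to the columns, also gives $\|Q\|_{\rm op},\|\bar Q\|_{\rm op}=\tilde O(\sqrt\kappa)$ w.h.p. Whenever we condition on some rows of $Q$, or on the magnitudes of its entries, we assume those of these bounds that the conditioning determines. Given the magnitudes, the signs are independent and uniform.

We measure residuals $E$ and corrections $\Delta$ by
$$\nu(E)=\max\Bigl\{\sqrt s\,\|E\|_\infty,\ \frac{\|E\|_{\rm op}}{\sqrt\kappa}\Bigr\},\qquad\mu(\Delta)=\|\Delta\|_\diamond+\frac{\|\Delta\|_F}{\sqrt r}.$$
Then $\nu(Q_A),\nu(\bar Q_A)=\tilde O(1)$, and $\nu(E\Lambda)\le\|\Lambda\|_\infty\nu(E)$ for diagonal $\Lambda$. We call $E$ *$A$-local* if it is a function of $Q_A$ and is supported in the support of $Q_A$. We write $[E,Y]=EY^\top+YE^\top$.

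**Lemma 8.** *Let $A$ be a union of blocks, let $B$ be a block outside $A$, and let $E$ be $A$-local. Let $Y$ be $Q_B$ or $\bar Q_B$. Define $R$ by*
$$[E,Y]\,Q=E\,\mathrm{diag}(\langle y_a,q_a\rangle)+Y\,\mathrm{diag}(\langle e_a,q_a\rangle)+R.$$
*Then $[E,Y]\in\mathbb S$, and w.h.p.*
$$\sqrt s\,\|R\|_\infty+\nu(R_{\mathcal S})=\tilde O(\sqrt\rho)\,\nu(E),\qquad\mu([E,Y])=\tilde O(1)\,\nu(E).$$

*Proof.* The diagonal vanishes because $A$ and $B$ are disjoint. Condition on $Q_A$ and scale so that $\nu(E)=1$. Then $\|e_a\|_2\le C$. We have $R=R'+R''$, where
$$R'=E\,\mathrm{off}(Y^\top Q_B),\qquad R''=YT,\qquad T=\mathrm{off}(E^\top Q_A).$$
The fixed matrix $T$ satisfies
$$\|T\|_\infty=\tilde O(\rho),\qquad\max_a\|t_a\|_2\le C\sqrt\kappa,\qquad\|T\|_{\rm op}=\tilde O(\kappa).$$
The first bound uses the overlap of two columns, and the other two use $\|E\|_{\rm op}\le\sqrt\kappa$.

*Step 1: entries of $R$.* We have $R'_{ja}=\sum_{i\in B}\sum_{b\ne a}e_{jb}y_{ib}q_{ia}$. Given the magnitudes and column $a$, this is a sum of independent signs. By the bound on the overlap of two rows, its variance is
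$$\sum_iq_{ia}^2\sum_{b\ne a}e_{jb}^2y_{ib}^2=\tilde O(\rho/s).$$
Next, $R''_{ia}=\sum_by_{ib}T_{ba}$ is a sum of independent centered terms of size $\tilde O(\rho/\sqrt s)$. Its variance is at most $C\kappa/d\le C\rho/s$. The inequalities of Hoeffding and Bernstein give $\|R\|_\infty=\tilde O(\sqrt{\rho/s})$.

*Step 2: the matrix $EY^\top$.* By Hoeffding's inequality, $(EY^\top)_{ji}^2=\tilde O(\sum_be_{jb}^2y_{ib}^2)$ for all $i,j$. Hence $\|EY^\top\|_F^2=\tilde O(r)$, and every column has squared norm $\tilde O(\kappa)$. The columns are independent, and their second-moment matrices sum to at most $CEE^\top$. Matrix Chernoff gives
$$\|EY^\top\|_{\rm op}=\tilde O(\sqrt\kappa).\tag{11}$$

*Step 3: operator norm of $R''_{\mathcal S}$.* Let $\delta_{ia}$ indicate that $q_{ia}\ne0$. The rows $z_i=(\delta_{ia}\sum_by_{ib}T_{ba})_a$, $i\in B$, are independent. By Step 1 and the bound on row supports, $\|z_i\|_2^2=\tilde O(\rho\kappa)$. For a unit vector $w$, sign symmetry and $T_{bb}=0$ give
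$$\mathbb E\langle z_i,w\rangle^2=\sum_b\mathbb Ey_{ib}^2\;\mathbb E\Bigl(\sum_aT_{ba}\delta_{ia}w_a\Bigr)^2\le\frac Cd\Bigl(p^2\|T\|_{\rm op}^2+p\max_a\|t_a\|_2^2\Bigr)=\frac{\tilde O(\rho)}d.$$
Matrix Chernoff gives $\|R''_{\mathcal S}\|_{\rm op}^2=\tilde O(\rho\kappa)$.

*Step 4: operator norm of $R'_{\mathcal S}$.* Its $a$-th column is $\sum_{b\ne a}\langle y_b,q_{a,B}\rangle(e_b)_{S_a\cap A}$, and the sets $S_a\cap A$ are fixed. By decoupling over the columns of $Q_B$, we may replace $Y$ by an independent copy $Y'$. Given $Y'$, the resulting columns
$$z_a=\bigl((EY'^\top-e_ay_a'^\top)\,q_{a,B}\bigr)_{S_a\cap A}$$
are independent. The argument of Step 1 applies to them and gives $\|z_a\|_2^2=\tilde O(\rho)$. For a unit vector $w$, (11) applied to $Y'$ gives
$$\sum_a\mathbb E\bigl[\langle z_a,w\rangle^2\mid Y'\bigr]\le\frac{\tilde O(\kappa)}d\sum_a\|w_{S_a\cap A}\|_2^2=\tilde O\Bigl(\frac{s\kappa^2}d\Bigr)=\tilde O(\rho\kappa).$$
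Matrix Chernoff gives $\|R'_{\mathcal S}\|_{\rm op}^2=\tilde O(\rho\kappa)$. This proves the first estimate.

*Step 5: the norm $\|[E,Y]\|_\diamond$.* Matrix Chernoff gives $\|\sum_b\delta_{ib}e_be_b^\top\|_{\rm op}=\tilde O(p\kappa+1)=\tilde O(1)$ for every $i\in B$. Fix the magnitudes and two unit vectors $u,v$. Then $u^\top EY^\top v$ is a sum of independent signs with variance
$$\sum_iv_i^2\sum_by_{ib}^2\langle e_b,u\rangle^2=\tilde O(1/s).$$
Hoeffding's inequality over the $e^{Cs\log d}$ pairs described after (4) bounds the supremum in $\|[E,Y]\|_\diamond$ by $\tilde O(1)$. Step 1 gives $\sqrt s\,\|[E,Y]Q\|_\infty=\tilde O(1)$. With the Frobenius bound of Step 2, this proves the second estimate. ∎

**Lemma 9.** *Let $A$ be a union of at most two blocks, and let $E$ be $A$-local. W.h.p. there is $\Delta\in\mathbb S$ with*
$$\mu(\Delta)=\tilde O(1)\,\nu(E),\qquad\nu\bigl(E-(\Delta Q)_{\mathcal S}\bigr)\le d^{-10}\nu(E).$$

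*Proof.* Take two unused blocks $B,B'$. Let $\Lambda=\mathrm{diag}(\langle e_a,q_a\rangle)$, so that $\|\Lambda\|_\infty\le C\nu(E)$. Put
$$\Delta_1=\frac J2[E,Q_B]+\frac J2[E,Q_{B'}]-\frac{J^2}2[Q_B\Lambda,Q_{B'}].$$
Lemma 8 applies to all three terms, since $Q_B\Lambda$ is $(A\cup B)$-local. With $D_B=\mathrm{diag}(\|q_{a,B}\|_2^2)$, the explicit terms of $\Delta_1Q$ are
$$\frac J2E(D_B+D_{B'})+\frac J2(Q_B+Q_{B'})\Lambda-\frac{J^2}2\bigl(Q_B\Lambda D_{B'}+Q_{B'}\Lambda D_B\bigr).$$
This equals $E$ when $D_B$ and $D_{B'}$ are replaced by $I/J$. By (10) and Lemma 8, the residual $E_1=E-(\Delta_1Q)_{\mathcal S}$ therefore satisfies
$$\nu(E_1)=\tilde O(\sqrt\rho)\,\nu(E)\le\tfrac12\nu(E).$$
Also $\mu(\Delta_1)=\tilde O(1)\,\nu(E)$.

The residual $E_1$ is $(A\cup B\cup B')$-local, so the step can be repeated with two further blocks. There are enough blocks for $\lceil10\log_2d\rceil$ steps. The sum of the corrections is the required $\Delta$. ∎

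Let $\mathrm{off}_J$ set the $J$ diagonal blocks of a matrix to zero. Define
$$Z_a=\mathrm{off}_J(q_aq_a^\top+\bar q_a\bar q_a^\top),\qquad Z^0=\frac J{J-1}\sum_aZ_a,\qquad\tau=\rho^{1/10},\qquad M=\lceil2/\tau^2\rceil.$$

**Lemma 10.** *W.h.p., for every $v$ with $\theta(v)=1$ there is a set $I$ with $|I|\le M$ and*
$$v^\top Z^0v\le F_I(v)+\tilde O(\tau)+C/J.$$
*Moreover, $\|Z^0\|_F\le C\sqrt r$.*

*Proof.* Put $m_1=\lceil\tau^2s\rceil$ and $m_2=\lceil s/\tau\rceil$. Both lie between $M$ and $d$. We claim that w.h.p., for $m\in\{m_1,m_2\}$, all sets $I$ with $|I|\le M$, and all $m$-sparse $u,w$,
$$\Bigl|\sum_{a\notin I}u^\top Z_aw\Bigr|=\tilde O\Bigl(\sqrt{\frac{\rho m}s}\,\|u\|_2\|w\|_2+\frac ms\max_{a\notin I}\|u_{S_a}\|_2\|w_{S_a}\|_2\Bigr).\tag{12}$$

Given the magnitudes, the sum is a quadratic form in the signs, with zero diagonal and one diagonal block for each $a\notin I$. For unit $u,w$, its squared Frobenius norm is $\tilde O(\rho/s)$, by the bound on the overlap of two rows. Its operator norm is at most $(C/s)\max_{a\notin I}\|u_{S_a}\|_2\|w_{S_a}\|_2$, because $\mathrm{off}_J$ at most doubles operator norms. Apply Hanson–Wright with $t=Cm\log d$, and take a union bound over $I$ and over a $d^{-10}$-net of $m$-sparse unit vectors. The net error is $O(d^{-8})$, which the first term of (12) absorbs. This proves the claim.

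Write $v=v'+v''$, where $v'$ contains the $m_1$ largest coordinates. Cut $v$ and $v''$ into $m_1$-sparse pieces by (4). In each case the norms of the pieces sum to at most $2/\tau$. Thus (12) with $I=\emptyset$ gives
$$\sum_av^\top Z_av-\sum_av''^\top Z_av''=\sum_av'^\top Z_a(v+v'')=\tilde O(\tau).$$

Let $I=\{a:\|v''_{S_a}\|_2\ge\tau\}$. We have $\|v''\|_\infty^2\le1/(\tau^2s)$. If $I$ contained $M$ indices, inclusion–exclusion would give
$$1\ge\|v''\|_2^2\ge M\tau^2-M^2\tilde O(\rho/\tau^2)\ge2-\tilde O(\rho^{2/5}),$$
which is impossible. So $|I|<M$.

Now cut $v''$ into $m_2$-sparse pieces $v^l$. By (4), $\sum_l\|v^l\|_2\le2$ and
$$\sum_l\max_{a\notin I}\|v^l_{S_a}\|_2\le\tau+\sqrt{2Ks}\,\frac{\sqrt s}{m_2}\le C\tau.$$
Summing (12) over pairs of pieces gives
$$\sum_{a\notin I}v''^\top Z_av''=\tilde O\bigl(\sqrt{\rho/\tau}+\tau\bigr)=\tilde O(\tau).$$

The blocks removed by $\mathrm{off}_J$ are positive semidefinite, so $\sum_{a\in I}v''^\top Z_av''\le F_I(v'')$. The total overlap within $I$ is $M^2\tilde O(\rho s)\le\tau^2s$. Lemma 6 therefore gives $F_I(v'')\le F_I(v)+C\tau$ and $F_I(v)\le C$. This proves the first assertion.

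In particular $v^\top Z^0v\le C\theta(v)$ for all $v$. Since $\mathrm{off}_J$ is an orthogonal projection,
$$\|Z^0\|_F^2=\frac J{J-1}\sum_a\bigl(q_a^\top Z^0q_a+\bar q_a^\top Z^0\bar q_a\bigr)\le Cr.\qquad∎$$

*Proof of Theorem 4 under Condition 2.* For every $(j,a)$, apply Lemma 9 to the matrix whose $(j,a)$ entry is the indicator of $q_{ja}\ne0$ and whose other entries vanish. Extend the resulting corrections to a linear map $\mathcal G:\mathbb R^{\mathcal S}\to\mathbb S$. Since $|\mathcal S|\le d^3$,
$$\|E-(\mathcal G(E)Q)_{\mathcal S}\|_1\le d^{-7}\|E\|_1,\qquad\mu(\mathcal G(E))=\tilde O(\sqrt s)\,\|E\|_1.$$
By a Neumann series, every $E\in\mathbb R^{\mathcal S}$ has an exact correction $\Delta$ with
$$(\Delta Q)_{\mathcal S}=E,\qquad\mu(\Delta)=\tilde O(\sqrt s)\,\|E\|_1.\tag{13}$$
This proves surjectivity.

Summing over unordered pairs of distinct blocks,
$$Z^0=\frac J{J-1}\sum_{\{A,B\}}\bigl([Q_A,Q_B]+[\bar Q_A,\bar Q_B]\bigr).$$
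By Lemma 8, the entries of $Z^0Q$ outside $\mathcal S$ are $\tilde O(\sqrt{\rho/s})$. If the two quantities in (10) are replaced by $1/J$ and $\bar\beta/J$, then both $\Psi$ and the explicit terms of $Z^0Q$ become $Q+\bar\beta\bar Q$. Hence $\Psi-(Z^0Q)_{\mathcal S}$ is a sum of $O(J^2)$ bounded multiples of matrices of the forms
$$R_{\mathcal S},\qquad Q_A\,\mathrm{diag}\Bigl(\|q_{a,B}\|_2^2-\frac1J\Bigr),\qquad\bar Q_A\,\mathrm{diag}\Bigl(\langle\bar q_{a,B},q_{a,B}\rangle-\frac{\bar\beta}J\Bigr).$$
Each of them is local for a union of at most two blocks and has $\nu=\tilde O(\sqrt\rho)$.

Correct each term by Lemma 9, and correct what remains by (13). This gives $Z=Z^0+\Delta$ with $(ZQ)_{\mathcal S}=\Psi$ and $\mu(\Delta)=\tilde O(\sqrt\rho)$. Assumption (a) of Lemma 7 follows. Assumption (b) holds because $M^2\tilde O(\rho)=\tilde O(\rho^{3/5})$, and (c) follows from Lemma 10. By (10), $\|q_a\|_2^2=1+\tilde O(\sqrt\rho)$. Finally, $\|Z\|_F\le\|Z^0\|_F+\sqrt r\,\mu(\Delta)\le C\sqrt r$. ∎

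### A.5 Lower Bound for $\Omega_*$

*Proof of Theorem 2.* The assumptions force $d$ to be large. Choose two disjoint sets of $h=\lfloor d/2\rfloor$ features, and let $u_n,v_n\in\mathbb R^h$ be the restrictions of $x_n$ to them. Note that $\|W^\star\|_F\le s\sqrt r$. Standard sub-Gaussian estimates [17], Hanson–Wright and Markov's inequality show that the following hold together with probability at least $0.9$.

- For all $n$, $\|u_n\|_2^2\in[h/2,2h]$ and $\sum_{m\ne n}\langle u_n,u_m\rangle^2\le Ch(N+\log d)$. The same holds for the $v_n$.
- The matrices $(u_1,\dots,u_N)$ and $(v_1,\dots,v_N)$ have operator norm at most $C\sqrt h$.
- $\|y\|_\infty\le Cs\sqrt r\log d$ and $\|y\|_2\le Cs\sqrt{rN}$.

The matrix $\Xi_{nm}=\langle u_n,u_m\rangle\langle v_n,v_m\rangle$ has diagonal entries at least $h^2/4$. By Cauchy–Schwarz and $N\le cd$, its absolute off-diagonal row sums are at most $h^2/8$. So $\Xi^{-1}$ has operator norm at most $8/h^2$ on both $\ell_2$ and $\ell_\infty$.

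Put $\alpha=\Xi^{-1}y$ and $T=\sum_n\alpha_nu_nv_n^\top$. Then $u_n^\top Tv_n=y_n$ for all $n$, and
$$\|T\|_{\rm op}\le\frac{C\|y\|_\infty}h,\qquad\|T\|_1\le h\|T\|_F=h\sqrt{y^\top\Xi^{-1}y}\le3\|y\|_2.$$
Let $W'\in\mathbb S$ have the blocks $T$ and $T^\top$ between the two feature sets, and zeros elsewhere. Then $P'=(W'+\|T\|_{\rm op}I)^{1/2}$ interpolates the data, and
$$\|P'\|_F^2=d\|T\|_{\rm op}\le Cs\sqrt r\log d,\qquad\Omega_*(P')=\|T\|_1\le Cs\sqrt{rN}.$$

On the other hand, every $P$ with $W(P)=W^\star$ satisfies
$$\|P\|_F^2\ge\frac{\langle PP^\top,W^\star\rangle}{\|W^\star\|_{\rm op}}=rs,\qquad\Omega_*(P)=\frac{rs(s-1)}2.$$
Since $r\ge C\log^2d$ and $N\le crs^2$, both penalties are strictly smaller at $P'$. This proves the first claim.

For the second claim, choose a solution $T'$ of the $N$ equations $u_n^\top T'v_n=y_n$ that has minimal $\ell_1$ norm and at most $N\le k$ nonzero entries. Represent each nonzero entry $T'_{ij}$ by a column supported on the two corresponding features, with entries of magnitude $|T'_{ij}|^{1/2}$ and suitable signs. The resulting interpolant has TI penalty $4\|T'\|_1\le Cs\sqrt{rN}<rs(s-1)$. Every factorization of $W^\star$ has TI penalty at least $2\Omega_*(P)=rs(s-1)$. ∎
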